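# A Scalar Proof of the SGD-QN Convergence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Bordes, Bottou and Gallinari (2009) bounds, from above and from below, the expected excess cost $f$ of stochastic gradient descent with a fixed rescaling matrix. We prove it by following the expectation of the single scalar function $fe^{kf}$. A positive $k$ gives the upper bound and a negative $k$ gives the lower bound. The proof needs only Taylor's formula and bounded convergence. The printed statement requires two repairs, a factor $1/2$ and a precise meaning for its convergence assumption, and an example shows that neither can be avoided. For the usual SVM losses, the convergence assumption can be dropped.

**Keywords:** stochastic gradient descent, support vector machine, Lyapunov function

## 1. Introduction

Large scale learning relies heavily on *Stochastic Gradient Descent* (SGD). On regularized convex problems, well tuned variants of SGD all reduce the excess cost at the rate $1/t$, so they must be compared by their constants. Theorem 1 of Bordes et al. (2009) brackets this constant using the spectrum of the rescaled Hessian at the optimum. It is the theoretical motivation for their SGD-QN algorithm.

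The theorem is delicate because its hypothesis concerns the curvature at one point, whereas its conclusion averages over all runs, including those still far from that point. These runs must be shown to contribute only $o(1/t)$.

Several approaches are available. *Matrix recursions* are used in the original proof, which propagates a second moment matrix, brackets its trace, and concludes with Lemma 1 of Bottou and LeCun (2005). That proof moves a random $o(1)$ factor out of an expectation, and so leaves the distant runs untreated. The issue does not arise for quadratic costs, which Martens (2020) analyses in detail. *Strong convexity arguments* (Moulines and Bach, 2011) give nonasymptotic bounds, but their constants for the last iterate depend on the global curvature. *Central limit theorems* (Fabian, 1968) involve the right local quantities, but convergence in law gives no upper bound on an expectation. Borkar et al. (2023) add *fourth moment estimates* and obtain the exact limiting covariance, even with Markovian noise. Their argument is much longer and would here require a Lipschitz Hessian. *Exponential Lyapunov functions* of the form $f^pe^{\phi(f)}$, with $\phi$ nondecreasing, are used by Gadat and Panloup (2017) to bound moments up to constant factors for learning rates $t^{-\beta}$, $\beta<1$. Their technique is the closest to ours, and we borrow both this form and the expression for its drift. What we add is that tuning the exponent, and allowing it to be negative, yields both constants of the theorem directly.

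This paper makes two contributions:

1. We give a short and complete proof of the theorem. It uses no matrix recursion, no separate moment or tail estimate, and no result from stochastic approximation.
2. We settle the role of the convergence assumption. It is superfluous when the loss derivative grows more slowly than $|s|\log|s|$. At that growth rate, even almost sure convergence no longer implies the upper bound.

Section 2 states the theorem and explains the idea of the proof, which is given in Appendix A. Section 3 examines the convergence assumption. Appendix A does not depend on it.

## 2. Analysis

We first fix the setting, which is that of Bordes et al. (2009), and then state the bounds.

### 2.1 Rescaled SGD for Linear SVMs

We are given $n$ examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, a constant $\lambda>0$, and a convex loss $\ell\in C^2(\mathbb R)$. The primal cost

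$$\mathcal P_n(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1n\sum_{i=1}^n\ell(y_i\mathbf w^\top\mathbf x_i)$$

is strongly convex and has a unique minimizer $\mathbf w^*$. We write $f(\mathbf w)=\mathcal P_n(\mathbf w)-\mathcal P_n(\mathbf w^*)$ for the excess cost.

Fix a starting point $\mathbf w_0$, a constant $t_0>0$, and a symmetric positive definite matrix $\mathbf B$. At time $t$, the algorithm draws a training example $(\mathbf x_t,y_t)$ uniformly and independently of the past, and sets

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\mathbf B\,\mathbf g_t(\mathbf w_t),\qquad \eta_t=\frac1{t+t_0},\qquad \mathbf g_t(\mathbf w)=\lambda\mathbf w+\ell'(y_t\mathbf w^\top\mathbf x_t)\,y_t\mathbf x_t. \tag{1}$$

Expectations are taken over these draws, so that $\mathbb E[\mathbf g_t(\mathbf w)]=\nabla f(\mathbf w)$. A *run* is the sequence of iterates produced by one sequence of draws. The Hessian and Fisher matrices at the optimum are

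$$\mathbf H=\nabla^2f(\mathbf w^*)\succeq\lambda\mathbf I,\qquad \mathbf G=\mathbb E\big[\mathbf g_t(\mathbf w^*)\,\mathbf g_t(\mathbf w^*)^\top\big].$$

### 2.2 The Convergence Bounds

We say that the algorithm *converges boundedly* when $\mathbf w_t\to\mathbf w^*$ in probability and all runs stay in some common bounded set.

**Theorem 1** *Suppose that the eigenvalues of $\mathbf{HB}$ lie in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>1/2$, and that algorithm* (1) *converges boundedly. Then*

$$\frac12\,\frac{\operatorname{tr}(\mathbf{HBGB})}{2\lambda_{\max}-1}\,t^{-1}+o(t^{-1})\;\le\;\mathbb E\big[\mathcal P_n(\mathbf w_t)-\mathcal P_n(\mathbf w^*)\big]\;\le\;\frac12\,\frac{\operatorname{tr}(\mathbf{HBGB})}{2\lambda_{\min}-1}\,t^{-1}+o(t^{-1}). \tag{2}$$

This differs from the printed statement in two ways. Section 3.2 shows that each change is needed.

- *The factor $1/2$* is absent from the printed bounds, having been dropped from a Taylor expansion. Our upper bound implies the printed one, and the printed lower bound is false.[^1]
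- *The mode of convergence* is not specified in the original. Its proof treats the remainders as uniformly small over all runs. Bounded convergence is weaker than uniform convergence, because each $\mathbf w_t$ takes finitely many values. It also holds automatically for the usual SVM losses (Theorem 4).

[^1]: We claim no credit for this correction. As we recall, it is noted on Bottou's web page for the paper. The subject of the published erratum (Bordes et al., 2010) is a different flaw, in the SGD-QN algorithm itself.

The two corollaries of the original paper follow, with $\nu=\operatorname{tr}(\mathbf{GH}^{-1})$ and $\kappa=\|\mathbf H\|/\lambda$. Both use $\lambda_{\min}=1$. The first also uses $\lambda_{\max}=1$, and the second uses $\mathbf H\preceq\|\mathbf H\|^2\mathbf H^{-1}$.

**Corollary 2** *If second-order SGD ($\mathbf B=\mathbf H^{-1}$) converges boundedly, then*
$$\mathbb E[f(\mathbf w_t)]=\tfrac12\,\nu\,t^{-1}+o(t^{-1}).$$

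**Corollary 3** *If first-order SGD ($\mathbf B=\lambda^{-1}\mathbf I$) converges boundedly, then*
$$\mathbb E[f(\mathbf w_t)]\le\tfrac12\lambda^{-2}\operatorname{tr}(\mathbf{HG})\,t^{-1}+o(t^{-1})\le\tfrac12\,\kappa^2\nu\,t^{-1}+o(t^{-1}).$$

### 2.3 An Exponential Factor Makes the Local Rate Global

Let $q=\nabla f^\top\mathbf B\nabla f$. Along the mean direction $-\mathbf B\nabla f$ of the update, the excess cost decreases at the relative rate $q/f$. Near the optimum, this rate lies between $2\lambda_{\min}$ and $2\lambda_{\max}$, up to a vanishing error. Elsewhere it may leave this range.

The function $fe^{kf}$ agrees with $f$ to second order at the optimum, but its relative rate of decrease is

$$q/f+kq .$$

The term $kq$ vanishes at the optimum. Away from the optimum, we can make it as large as we like, with either sign. Each local bound on the rate thus becomes valid at every iterate, and the distant runs need no separate treatment.

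## 3. The Convergence Assumption

### 3.1 When Convergence Comes for Free

The next result relates bounded convergence to the other possible readings of the original assumption. Its proof is in Appendix B.

**Theorem 4** *Suppose that the eigenvalues of $\mathbf{HB}$ lie in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>1/2$.*

*(a) If $\ell'(s)=o(|s|\log|s|)$ as $|s|\to\infty$, the algorithm converges boundedly for every $\mathbf w_0$ and $t_0$. Hence* (2) *holds with no convergence assumption.*

*(b) For any loss, if $\mathbf w_t\to\mathbf w^*$ in probability, the lower bound in* (2) *holds. Moreover, both bounds hold conditionally on events of probability arbitrarily close to one.*

*(c) For any loss, if $\mathbf w_t\to\mathbf w^*$ in probability and no run is unbounded, the algorithm converges boundedly. In particular,* (2) *holds if every run converges.*

Part (a) covers the logistic loss, the squared loss, and the smoothed hinge and squared hinge losses, whose derivatives grow at most linearly.

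### 3.2 Why Both Repairs Are Needed

Take $d=1$, $\lambda=1$, $\mathbf B=1$, $t_0=2$, and the two examples $x=1$, $y=\pm1$. Let $r_t=2^{1+t/2}(t+1)^{-1/4}$, so that $r_0=2$ and $2^{1/4}\le r_{t+1}/r_t\le2^{1/2}$. Prescribe

$$\ell'=-1\ \text{ on }[-1,1],\qquad \ell'(-r_t)=-(t+1)\,r_t,\qquad \ell'(r_t)=(t+1)\,r_t+(t+2)\,r_{t+1}.$$

These values are nondecreasing from left to right. Joining them by cubic arcs with zero end slopes gives the derivative of a convex $C^2$ loss. Since $t=O(\log r_t)$, we have $\ell'(s)=O(|s|\log|s|)$.

By convexity, $w^*=0$ and $f(w)\ge w^2/2$, with equality on $[-1,1]$. Thus $\mathbf H=\mathbf G=1$, and the update reads

$$(t+2)\,w_{t+1}=(t+1)\,w_t-y_t\,\ell'(y_tw_t).$$

If $w_\tau=0$, all later iterates lie in $[-1,1]$ and equal $w_t=(y_\tau+\dots+y_{t-1})/(t+1)$. They tend to zero almost surely, with mean square at most $1/(t+1)$.

- *Start from $w_0=0$.* The algorithm converges boundedly and $\mathbb E[f(w_t)]=t/(2(t+1)^2)$. This agrees with (2) and contradicts the printed lower bound $t^{-1}+o(t^{-1})$.
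- *Start from $w_0=2$.* When $w_t=\pm r_t$, the next iterate is $0$ or $\mp r_{t+1}$, each with probability $1/2$. Almost every run therefore hits zero and converges. Convergence also holds in mean square, because $2^{-t}r_t^2=4/\sqrt{t+1}\to0$. Yet $\mathbb E[f(w_t)]\ge2/\sqrt{t+1}$, so no upper bound of order $1/t$ holds.

The second case shows that almost sure and mean square convergence together cannot replace bounded convergence in Theorem 1. It also shows that $o$ cannot be replaced by $O$ in Theorem 4(a). The mechanism, a rare run that oscillates and explodes, is known from Euler schemes (Hutzenthaler et al., 2011). Borkar et al. (2023) give a related example driven by unbounded Markovian noise.

## 4. Conclusion

Both bounds of Bordes et al. (2009) follow from one scalar recursion, once the excess cost is multiplied by a suitable exponential of itself. The argument needs no smoothness beyond $C^2$ and no spectral condition away from the optimum. With the factor $1/2$ restored, the bounds hold for the usual SVM losses without any assumption of convergence.

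## Appendix A. Proof of Theorem 1

Let $c=\frac12\operatorname{tr}(\mathbf{HBGB})$, and let $K$ be a closed ball containing $\mathbf w^*$ and all the iterates. By strong convexity, the continuous functions $f$ and $q=\nabla f^\top\mathbf B\nabla f$ are positive except at $\mathbf w^*$. As $\mathbf v=\mathbf w-\mathbf w^*\to0$, we have $f=\frac12\mathbf v^\top\mathbf{Hv}+o(\|\mathbf v\|^2)$ and $\nabla f=\mathbf{Hv}+o(\|\mathbf v\|)$. Hence

$$\frac qf=2\,\frac{\mathbf v^\top\mathbf{HBH}\,\mathbf v}{\mathbf v^\top\mathbf H\,\mathbf v}+o(1). \tag{3}$$

The fraction on the right lies in $[\lambda_{\min},\lambda_{\max}]$, because it is a Rayleigh quotient of $\mathbf H^{1/2}\mathbf B\mathbf H^{1/2}$, which is similar to $\mathbf{HB}$.

**Upper bound.** Fix $a\in(1,2\lambda_{\min})$ and $M>c/(a-1)$.

By (3), $q/f\ge a$ on a punctured open ball around $\mathbf w^*$. On the compact part of $K$ outside that ball, $q/f$ is bounded and $q$ is bounded away from zero. For $k>0$ large enough, we therefore have $q/f+kq\ge a$ on all of $K\setminus\{\mathbf w^*\}$. On $K$, the $C^2$ function $V=fe^{kf}$ then satisfies

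$$V\ge f,\qquad \nabla V^\top\mathbf B\nabla f=(1+kf)\,q\,e^{kf}\ge aV. \tag{4}$$

Also $\nabla^2V(\mathbf w^*)=\mathbf H$, because $f$ and $\nabla f$ vanish at $\mathbf w^*$.

Taylor's formula gives a point $\boldsymbol\xi_t$ between $\mathbf w_t$ and $\mathbf w_{t+1}$ such that

$$V(\mathbf w_{t+1})=V(\mathbf w_t)-\eta_t\nabla V(\mathbf w_t)^\top\mathbf B\,\mathbf g_t(\mathbf w_t)+\eta_t^2Z_t,\qquad Z_t=\tfrac12\,\mathbf g_t(\mathbf w_t)^\top\mathbf B\,\nabla^2V(\boldsymbol\xi_t)\,\mathbf B\,\mathbf g_t(\mathbf w_t).$$

The Hessian $\nabla^2V$ and the $n$ possible functions $\mathbf g_t$ are continuous on $K$, so the $Z_t$ are uniformly bounded. Since $\mathbf w_t$ and $\boldsymbol\xi_t$ tend to $\mathbf w^*$ in probability, the difference between $Z_t$ and $\frac12\mathbf g_t(\mathbf w^*)^\top\mathbf{BHB}\,\mathbf g_t(\mathbf w^*)$ tends to zero in probability. The latter variable has mean $c$, so $\mathbb E[Z_t]\to c$. Set $u_t=\mathbb E[V(\mathbf w_t)]$. Using $\mathbb E[\mathbf g_t(\mathbf w_t)\mid\mathbf w_t]=\nabla f(\mathbf w_t)$ and (4), we obtain

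$$u_{t+1}\le(1-a\eta_t)\,u_t+(c+o(1))\,\eta_t^2. \tag{5}$$

On the other hand, $\eta_{t+1}=\eta_t-\eta_t^2+o(\eta_t^2)$ gives

$$M\eta_{t+1}=(1-a\eta_t)\,M\eta_t+\big(M(a-1)+o(1)\big)\,\eta_t^2 .$$

Subtract this from (5). Since $M(a-1)>c$, for all large $t$ we have

$$u_{t+1}-M\eta_{t+1}\le(1-a\eta_t)\,(u_t-M\eta_t). \tag{6}$$

The factors $1-a\eta_t$ are eventually positive, and their running product is $O(t^{-a})$, which is $o(t^{-1})$. Iterating (6) therefore yields

$$\mathbb E[f(\mathbf w_t)]\le u_t\le Mt^{-1}+o(t^{-1}). \tag{7}$$

Letting $M\to c/(a-1)$ and then $a\to2\lambda_{\min}$ gives $\limsup t\,\mathbb E[f(\mathbf w_t)]\le c/(2\lambda_{\min}-1)$.

**Lower bound.** Fix instead $a>2\lambda_{\max}$ and $M<c/(a-1)$, and note that $a>1$ still holds. By (3), $q/f\le a$ near $\mathbf w^*$. The same compactness argument gives $k<0$ with $q/f+kq\le a$ on $K\setminus\{\mathbf w^*\}$. With this $k$, every inequality in (4)–(7) is reversed. Letting $M\to c/(a-1)$ and then $a\to2\lambda_{\max}$ gives $\liminf t\,\mathbb E[f(\mathbf w_t)]\ge c/(2\lambda_{\max}-1)$. ∎

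## Appendix B. Proof of Theorem 4

All three parts use the fact that small steps cannot leave a large ellipsoid. Arguments of this kind are familiar for Lipschitz gradients (see, e.g., Bauschke and Tung, 2025).

Define the norm $N(\mathbf w)=(\mathbf w^\top\mathbf B^{-1}\mathbf w)^{1/2}$. Let $\Gamma(R)$ be the maximum of $N(\mathbf B\mathbf g_t(\mathbf w))$ over the $n$ examples and over $N(\mathbf w)\le R$. Convexity gives $s\ell'(s)\ge s\ell'(0)$. Hence there are constants $\mu,C>0$ such that $\mathbf w^\top\mathbf g_t(\mathbf w)\ge\mu N(\mathbf w)^2-C$ for every example and every $\mathbf w$. If $N(\mathbf w_t)\le R$ and $2\mu\eta_t\le1$, expanding the square gives

$$N(\mathbf w_{t+1})^2\le(1-2\mu\eta_t)R^2+2C\eta_t+\eta_t^2\,\Gamma(R)^2 .$$

Call $(R,T)$ a *trap* when

$$2C\le\mu R^2,\qquad 2\mu\eta_T\le1,\qquad \eta_T\,\Gamma(R)^2\le\mu R^2 .$$

The bound above is then at most $R^2$ for all $t\ge T$. A run with $N(\mathbf w_T)\le R$ therefore keeps $N(\mathbf w_t)\le R$ from then on. As the iterates before time $T$ take finitely many values, all such runs stay in a common bounded set. For each large $R$, the pair $(R,T)$ is a trap once $T$ is large enough.

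**(a)** The growth condition gives $\Gamma(R)=o(R\log R)$. Choose $R_0>\max(1,N(\mathbf w_0))$ such that $2C\le\mu R_0^2$ and $\Gamma(R)\le\frac13R\log R$ for all $R\ge R_0$. Set $R_{t+1}=R_t^{1+\eta_t/3}$. Then $R_{t+1}\ge R_t+\eta_t\Gamma(R_t)$, so by induction $N(\mathbf w_t)\le R_t$ on every run. Moreover,

$$\log R_t=\log R_0\prod_{j<t}(1+\eta_j/3)=O(t^{1/3}),\qquad\text{so}\qquad \eta_t\,\Gamma(R_t)^2/R_t^2=O(t^{-1/3}).$$

Thus $(R_T,T)$ is a trap for some $T$, and all runs stay in a common bounded set.

Given this boundedness, Appendix A uses convergence only to identify the limit of $\mathbb E[Z_t]$. Replacing $c$ there by a uniform bound on $|Z_t|$ gives $\mathbb E[f(\mathbf w_t)]=O(1/t)$ without it. Since $f(\mathbf w)\ge\frac\lambda2\|\mathbf w-\mathbf w^*\|^2$, convergence in probability follows.

**(b)** Fix a large $R>N(\mathbf w^*)$ and let $A_T$ be the event $N(\mathbf w_T)\le R$. Then $\mathbb P(A_T)\to1$, and $(R,T)$ is a trap for large $T$. Conditionally on $A_T$, the algorithm converges boundedly, and the draws from time $T$ onward remain uniform and independent of the past. Appendix A, applied to $t\ge T$, gives both bounds for $\mathbb E[f(\mathbf w_t)\mid A_T]$. Since $f\ge0$,

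$$\liminf_{t\to\infty}\,t\,\mathbb E[f(\mathbf w_t)]\ge\mathbb P(A_T)\,\frac{c}{2\lambda_{\max}-1}.$$

Letting $T\to\infty$ gives the unconditional lower bound.

**(c)** Each run, being bounded, satisfies $N(\mathbf w_T)\le R$ for some trap $(R,T)$. This condition depends on finitely many draws, so it defines an open subset of the compact space $\{1,\dots,n\}^{\mathbb N}$ of sequences of draws. Finitely many of these subsets cover the space, and hence all runs stay in a common bounded set. ∎

## References

H. H. Bauschke and T. T. Tung. On the boundedness of the sequence generated by minibatch stochastic gradient descent. arXiv:2506.23303, 2025.

A. Bordes, L. Bottou, and P. Gallinari. SGD-QN: Careful quasi-Newton stochastic gradient descent. *J. Machine Learning Research*, 10:1737–1754, 2009.

A. Bordes, L. Bottou, P. Gallinari, J. Chang, and S. A. Smith. Erratum: SGDQN is less careful than expected. *J. Machine Learning Research*, 11:2229–2240, 2010.

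V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427, version of June 2023.

L. Bottou and Y. LeCun. On-line learning for very large datasets. *Applied Stochastic Models in Business and Industry*, 21(2):137–151, 2005.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483, 1954. (The classical source for recursions such as (5). The case we need is reproved in (6)–(7).)

V. Fabian. On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39(4):1327–1332, 1968.

S. Gadat and F. Panloup. Optimal non-asymptotic bound of the Ruppert-Polyak averaging without strong convexity. arXiv:1709.03342, 2017.

M. Hutzenthaler, A. Jentzen, and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. Royal Society A*, 467:1563–1576, 2011.

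J. Martens. New insights and perspectives on the natural gradient method. *J. Machine Learning Research*, 21(146):1–76, 2020.

E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Adv. in Neural Information Processing Systems*, volume 24, 2011.
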